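# A Direct Proof of Local Superlinear Convergence of Newton-Type Methods for the D-Gap Function under the Constant Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Fukushima and Qi introduced a computable generalized Hessian for the D-gap function of a variational inequality with a $C^1$ mapping and convex $C^2$ constraints. They proved that the resulting Newton method converges locally and superlinearly to a solution at which the constant rank constraint qualification holds and all these Hessians are positive definite. We give a short, self-contained proof that needs neither the implicit function theorem nor the piecewise smoothness of the projection operator. Its main step is to subtract two Karush-Kuhn-Tucker systems. The proof includes the quadratic rate under Lipschitz assumptions, and allows nonsingularity in place of positive definiteness. In the positive definite case, the intermediate value theorem then yields their superlinear convergence theorem for a trust region algorithm. For this result the trust region bound need only be inactive at one iterate sufficiently close to the solution.

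**Key Words.** Variational inequality, D-gap function, constant rank, generalized Newton method, trust region algorithm.

## 1. Introduction

Consider a continuously differentiable mapping $F:\Re^n\to\Re^n$ and a nonempty set

$$S=\{y\in\Re^n \mid h_i(y)\le 0,\ i=1,\dots,m\},$$

where the functions $h_i$ are convex and of class $C^2$. A point $x^*\in S$ solves the variational inequality problem (VIP) if $\langle F(x^*),y-x^*\rangle\ge0$ for every $y\in S$. Let $\Pi_S$ be the Euclidean projection onto $S$, and for $\gamma>0$ put

$$z_\gamma(x)=x-\gamma^{-1}F(x),\qquad r_\gamma(x)=x-\Pi_S(z_\gamma(x)).$$

The solutions of the VIP are the zeros of $r_\gamma$.

Fukushima's regularized gap function [4] is

$$f_\gamma(x)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\frac\gamma2\|x-y\|^2\Big\}=\frac1{2\gamma}\|F(x)\|^2-\frac\gamma2\,\mathrm{dist}(z_\gamma(x),S)^2 .$$

Since the gradient of $\frac12\mathrm{dist}(z,S)^2$ is $z-\Pi_S(z)$, we have $\nabla f_\gamma=F+(\nabla F-\gamma I)r_\gamma$, where $\nabla F$ is the transposed Jacobian. For fixed $0<\alpha<\beta$, the D-gap function of Peng [12] and of Yamashita, Taji and Fukushima [17] is $g=f_\alpha-f_\beta$. Its gradient is the continuous mapping

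$$G(x)=(\nabla F(x)-\alpha I)\,r_\alpha(x)-(\nabla F(x)-\beta I)\,r_\beta(x). \tag{1.1}$$

Both $g$ and $G$ vanish at every solution of the VIP.

The mapping $G$ need not be locally Lipschitz continuous. Nevertheless, Sun, Fukushima and Qi [15] found a finite set of matrices $H_Cg(x)$, the computable generalized Hessian, that can serve as its derivative in Newton's method. Their main result [15, Theorem 4.1] concerns a solution $x^*$ at which the constant rank constraint qualification (CRCQ) holds and every member of $H_Cg(x^*)$ is positive definite. It gives local Q-superlinear convergence to $x^*$, and Q-quadratic convergence when $\nabla F$ and the $\nabla^2h_i$ are Lipschitz continuous. A second result [15, Theorem 7.1] gives the same rates for a trust region algorithm, provided that its iterates converge to $x^*$ and its bound is eventually inactive.

Most of the work in [15] goes into two constructions.

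i) Using results of Pang and Ralph [10], the projection is represented by smooth pieces obtained from the implicit function theorem. These pieces depend on a base point, so the pieces constructed at the iterate must be identified with those constructed at the solution [15, Lemmas 2.1 and 2.3].

ii) To expand $g$ to second order, an auxiliary D-gap function with relaxed constraints is introduced for each pair of pieces, and its gradient is expanded and integrated term by term [15, Lemma 7.1].

The later treatment by Facchinei and Pang [2, Chapters 4, 7 and 10], in terms of linear Newton approximations, also relies on the piecewise smoothness of the projection.

We prove both theorems without either construction. In place of i), we subtract the Karush-Kuhn-Tucker (KKT) equations of two projections. Up to a small remainder this gives a linear system, and the generalized Jacobian used in [15] is a block of the inverse of its matrix. In place of ii), we observe that the difference quotient of $G$ along a ray from $x^*$ is continuous and stays close to a finite set. It is therefore almost constant.

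The closest precedent for the first step is the work of Han and Sun [6] on polyhedral sets, for which the estimate of our Lemma 2.2 has no remainder. The matrix involved is the classical one of sensitivity analysis [3]. Linearizing the optimality conditions at a nearby point, without differentiating a solution map, is also the principle behind the method of Gfrerer and Outrata [5]. The second step is akin to the argument that a continuous selection of finitely many smooth functions is directionally differentiable; see [14]. Other standard arguments are credited where they occur. None of the lemmas of [10] or [15] is assumed. The global convergence results in [15, Section 6] are separate from the local theory and are not considered here.

Throughout the paper, **$x^*$ is a solution of the VIP at which the CRCQ holds.** To state this condition, let $A(y)=\{i\mid h_i(y)=0\}$, and let $\nabla h_J(y)$ be the matrix with columns $\nabla h_i(y)$, $i\in J$. The CRCQ requires that, for each $J\subseteq A(x^*)$, the rank of $\nabla h_J(y)$ be constant for $y$ near $x^*$. For quadratic rates we also use the condition

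$$\|\nabla F(x)-\nabla F(x^*)\|+\sum_{i=1}^m\|\nabla^2h_i(x)-\nabla^2h_i(x^*)\|=O(\|x-x^*\|). \tag{L}$$

To treat both rates together, we write $R(t)$ for any quantity that is $o(t)$ as $t\to0$, and is $O(t^2)$ if (L) holds. For example, if $\Phi$ is one of $F$, $h_i$, $\nabla h_i$ and $x=x^*+e$, then

$$\Phi(x)-\Phi(x^*)-\nabla\Phi(x)^Te=\int_0^1[\nabla\Phi(x^*+se)-\nabla\Phi(x)]^Te\,ds=R(\|e\|). \tag{1.2}$$

Section 2 contains the estimate for the projection, and Section 3 transfers it to $G$. The Newton method and the trust region algorithm are treated in Sections 4 and 5.

## 2. An estimate for the projection operator

We first recall the computable generalized Jacobian of $\Pi_S$. Given $z\in\Re^n$, put $y=\Pi_S(z)$. Let $\mathcal B(z)$ consist of the sets $J\subseteq\{1,\dots,m\}$ such that $D=\nabla h_J(y)$ has full column rank and, for some $\lambda=(\lambda_i)_{i\in J}$,

$$y+D\lambda=z,\qquad h_J(y)=0,\qquad\lambda\ge0. \tag{2.1}$$

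The multiplier is then given by

$$\lambda=(D^TD)^{-1}D^T(z-y). \tag{2.2}$$

For $J\in\mathcal B(z)$, set

$$C=I+\sum_{i\in J}\lambda_i\nabla^2h_i(y),\qquad K(z;J)=\begin{pmatrix}C&D\\D^T&0\end{pmatrix}.$$

By convexity, $C$ is positive definite. Block elimination shows that $K(z;J)$ is nonsingular and that the upper left block of its inverse is

$$P(z;J)=C^{-1}-C^{-1}D(D^TC^{-1}D)^{-1}D^TC^{-1}.$$

The empty set belongs to $\mathcal B(z)$ exactly when $z=y$, and then $K(z;\emptyset)=P(z;\emptyset)=I$. The generalized Jacobian defined in [15, (2.5), (2.6) and (2.8)] is the finite set of symmetric matrices

$$\partial_C\Pi_S(z)=\{P(z;J)\mid J\in\mathcal B(z)\}.$$

This set is nonempty under the CRCQ, by a result of Janin [7]. For completeness we include the standard penalty proof, whose method goes back to McShane [9].

**Lemma 2.1** *If $\Pi_S(z^*)=x^*$, then $\mathcal B(z)$ is nonempty for all $z$ in a neighborhood of $z^*$.*

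**Proof.** Take $z$ so close to $z^*$ that $y=\Pi_S(z)$ satisfies $A(y)\subseteq A(x^*)$ and lies in an open neighborhood of $x^*$ on which the ranks in the CRCQ are constant. Let $v^k$ minimize

$$\|v-z\|^2+k\sum_{i=1}^m\max\{h_i(v),0\}^2$$

over $\Re^n$. The minimum is at most $\|y-z\|^2$. Hence $\{v^k\}$ is bounded, and its cluster points lie in $S$ and are no farther from $z$ than $y$ is. Thus $v^k\to y$.

By stationarity, $z-v^k$ is a nonnegative combination of the gradients $\nabla h_i(v^k)$ with $h_i(v^k)>0$. By Carathéodory's theorem for cones, a linearly independent subfamily suffices. Along a subsequence its index set $J$ is fixed. Then $J\subseteq A(y)$, and $\nabla h_J(y)$ has full column rank by the CRCQ. The coefficients, given by (2.2) with $v^k$ in place of $y$, therefore converge, and their limit satisfies (2.1). □

The next lemma is the main step.

**Lemma 2.2** *Let $\Pi_S(z^*)=x^*$. Then $\mathcal B(z)\subseteq\mathcal B(z^*)$ for $z$ near $z^*$. Moreover, as $z\to z^*$, uniformly in $J\in\mathcal B(z)$, we have $P(z;J)-P(z^*;J)\to0$ and*

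$$\Pi_S(z)-x^*=P(z;J)(z-z^*)+R(\|z-z^*\|). \tag{2.3}$$

**Proof.** There are finitely many index sets. So it suffices to fix a set $J$ for which $z^*$ lies in the closure of $\{z\mid J\in\mathcal B(z)\}$, and to let $z\to z^*$ within this set. Put $t=\|z-z^*\|$. Since $\Pi_S$ is nonexpansive, $\|y-x^*\|\le t$.

By continuity $h_J(x^*)=0$, so the CRCQ shows that $D^*=\nabla h_J(x^*)$ has full column rank, as $D$ does. The right-hand side of (2.2) is therefore a $C^1$ function of $(y,z)$ near $(x^*,z^*)$. If $\lambda^*$ is its value at that point, then $\lambda-\lambda^*=O(t)$. Passing to the limit in (2.1) gives $J\in\mathcal B(z^*)$, with multiplier $\lambda^*$. Hence $K(z;J)^{-1}\to K(z^*;J)^{-1}$, and in particular $P(z;J)\to P(z^*;J)$.

Now subtract the equations (2.1) at $z^*$ from those at $z$. By (1.2) and $\lambda-\lambda^*=O(t)$,

$$\begin{aligned}
z-z^*&=(y-x^*)+(D-D^*)\lambda^*+D(\lambda-\lambda^*)=C(y-x^*)+D(\lambda-\lambda^*)+R(t),\\
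0&=h_J(y)-h_J(x^*)=D^T(y-x^*)+R(t).
\end{aligned}$$

In matrix form,

$$K(z;J)\begin{pmatrix}y-x^*\\ \lambda-\lambda^*\end{pmatrix}=\begin{pmatrix}z-z^*\\0\end{pmatrix}+R(t).$$

Multiply by the bounded matrix $K(z;J)^{-1}$. The first block row of the result is (2.3). □

## 3. An estimate for the gradient of the D-gap function

The computable generalized Hessian $H_Cg(x)$ of [15, Section 3] consists of the matrices

$$V=(\nabla F(x)-\alpha I)W_\alpha-(\nabla F(x)-\beta I)W_\beta, \tag{3.1}$$

where

$$W_\gamma=I-P_\gamma\big(I-\gamma^{-1}\nabla F(x)^T\big),\qquad P_\gamma\in\partial_C\Pi_S(z_\gamma(x)),\qquad\gamma=\alpha,\beta.$$

It is a finite set. Its members are symmetric, since with $M_\gamma=\nabla F(x)-\gamma I$ formula (3.1) becomes

$$V=(\beta-\alpha)I+\alpha^{-1}M_\alpha P_\alpha M_\alpha^T-\beta^{-1}M_\beta P_\beta M_\beta^T.$$

We work with the factored form (3.1) because it matches (1.1). A similar factorization is used for the forward-backward envelope in [11, 16].

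**Lemma 3.1** *The set $H_Cg(x)$ is nonempty for all $x$ in a neighborhood of $x^*$. As $x\to x^*$, uniformly in $V\in H_Cg(x)$,*

$$\mathrm{dist}(V,H_Cg(x^*))\to0 \tag{3.2}$$

*and*

$$G(x)=V(x-x^*)+R(\|x-x^*\|). \tag{3.3}$$

**Proof.** Since $\Pi_S(z_\gamma(x^*))=x^*$, Lemmas 2.1 and 2.2 apply with $z^*=z_\gamma(x^*)$ for $\gamma=\alpha,\beta$. Together with the continuity of $\nabla F$, they give nonemptiness, (3.2) and the boundedness of $P_\gamma$.

Put $e=x-x^*$. By (1.2),

$$z_\gamma(x)-z_\gamma(x^*)=\big(I-\gamma^{-1}\nabla F(x)^T\big)e+R(\|e\|).$$

Inserting this in (2.3), we obtain

$$r_\gamma(x)=e-\big(\Pi_S(z_\gamma(x))-x^*\big)=W_\gamma e+R(\|e\|).$$

Substitution in (1.1) gives (3.3). □

## 4. Local superlinear convergence of the Newton method

The generalized Newton method of [15] is

$$x^{k+1}=x^k-V_k^{-1}G(x^k),\qquad V_k\in H_Cg(x^k). \tag{4.1}$$

Its convergence now follows by the usual argument for nonsmooth Newton methods [8, 13]. The following statement contains [15, Theorem 4.1].

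**Theorem 4.1** *Let the CRCQ hold at a solution $x^*$ of the VIP, and let every member of $H_Cg(x^*)$ be nonsingular, for instance positive definite. Then, for every $x^0$ sufficiently close to $x^*$ and every choice of the $V_k$, the iteration (4.1) is well defined and converges Q-superlinearly to $x^*$. Under (L), it converges Q-quadratically.*

**Proof.** By Lemma 3.1 and the finiteness of $H_Cg(x^*)$, for $x$ near $x^*$ the set $H_Cg(x)$ is nonempty and its members $V$ have uniformly bounded inverses. Thus (3.3) gives

$$x-V^{-1}G(x)-x^*=-V^{-1}\big[G(x)-V(x-x^*)\big]=R(\|x-x^*\|). \tag{4.2}$$

On a small ball about $x^*$, the right-hand side has norm at most $\frac14\|x-x^*\|$. Iterates starting in this ball remain in it and converge to $x^*$, and (4.2) gives both rates. □

## 5. Local superlinear convergence of the trust region algorithm

Fix $0<\eta_1<\eta_2<1$ and $0<\tau_1<1<\tau_2$. Given $x^k$, a radius $\Delta_k>0$ and $V_k\in H_Cg(x^k)$, the algorithm of [15, Section 5] computes a minimizer $d^k$ of

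$$q_k(d)=\langle G(x^k),d\rangle+\tfrac12\langle d,V_kd\rangle\qquad\text{subject to }\|d\|\le\Delta_k .$$

It stops if $d^k=0$. Otherwise it forms the ratio of actual to predicted decrease,

$$\rho_k=\frac{g(x^k)-g(x^k+d^k)}{-q_k(d^k)},$$

and sets

$$(x^{k+1},\Delta_{k+1})=\begin{cases}(x^k,\ \tau_1\Delta_k)&\text{if }\rho_k\le\eta_1,\\ (x^k+d^k,\ \Delta_k)&\text{if }\eta_1<\rho_k\le\eta_2,\\ (x^k+d^k,\ \tau_2\Delta_k)&\text{if }\rho_k>\eta_2.\end{cases}$$

As in [1, 15], acceptance of the Newton step rests on a second-order expansion of $g$. We derive it from Lemma 3.1 and the finiteness of $H_Cg(x^*)$, without returning to the constraints.

**Lemma 5.1** *As $x\to x^*$, uniformly in $V\in H_Cg(x)$,*

$$g(x)=\tfrac12\langle x-x^*,V(x-x^*)\rangle+o(\|x-x^*\|^2).$$

**Proof.** Write $H_Cg(x^*)=\{V^1,\dots,V^N\}$ and let $\varepsilon>0$. By Lemma 3.1, there is a ball about $x^*$ in which every point $u$ satisfies

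$$\min_j\|G(u)-V^j(u-x^*)\|\le\varepsilon\|u-x^*\|.$$

Fix $x=x^*+e$ in this ball and define

$$\varphi(t)=t^{-1}\langle G(x^*+te),e\rangle,\qquad 0<t\le1.$$

Every value of $\varphi$ is within $\varepsilon\|e\|^2$ of one of the $N$ numbers $\langle e,V^je\rangle$. Since $\varphi$ is continuous, its range is an interval, and this interval is covered by $N$ intervals of length $2\varepsilon\|e\|^2$. Hence $|\varphi(t)-\varphi(1)|\le2N\varepsilon\|e\|^2$ for all $t\in(0,1]$. Using $g(x^*)=0$, we get

$$\Big|g(x)-\tfrac12\langle G(x),e\rangle\Big|=\Big|\int_0^1t\,\big(\varphi(t)-\varphi(1)\big)\,dt\Big|\le N\varepsilon\|e\|^2 .$$

As $\varepsilon$ is arbitrary, the lemma follows from (3.3). □

The last assertion of the next theorem is [15, Theorem 7.1].

**Theorem 5.1** *Let the CRCQ hold at a solution $x^*$ of the VIP, and let every member of $H_Cg(x^*)$ be positive definite. Then $x^*$ has a neighborhood $U$ with the following property. If the trust region algorithm, with $V_k\in H_Cg(x^k)$ for all $k$, has $x^l\in U$ and $\|d^l\|<\Delta_l$ for one index $l$, then it either stops at $x^*$ or converges to $x^*$ Q-superlinearly, and Q-quadratically under (L). In particular, these rates hold if $x^k\to x^*$ and $\|d^k\|<\Delta_k$ for all large $k$.*

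**Proof.** By (3.2), the matrices $V\in H_Cg(x)$ are uniformly bounded and uniformly positive definite for $x$ near $x^*$. Let $e=x-x^*\ne0$, and let $d=-V^{-1}G(x)$ be the Newton step. By (4.2), $e+d=o(\|e\|)$. The predicted decrease for this step is therefore

$$\tfrac12\langle d,Vd\rangle=\tfrac12\langle e,Ve\rangle+o(\|e\|^2).$$

By Lemma 5.1, applied at $x$ and at $x+d$, the actual decrease is

$$g(x)-g(x+d)=\tfrac12\langle e,Ve\rangle+o(\|e\|^2).$$

Their ratio thus tends to $1$ as $x\to x^*$. Choose a ball $U$ about $x^*$ on which every $V$ is positive definite and, for $x\ne x^*$, the ratio exceeds $\eta_1$ and $\|e+d\|\le\frac14\|e\|$.

Suppose that $x^k\in U$ and $\|d^k\|<\Delta_k$. Then $\nabla q_k(d^k)=0$, so $d^k$ is the Newton step. If $x^k=x^*$, the algorithm stops. Otherwise the step is accepted, $x^{k+1}\in U$ and $\Delta_{k+1}\ge\Delta_k$. The Newton step at $x^{k+1}$ has length at most

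$$\tfrac54\|x^{k+1}-x^*\|\le\tfrac5{16}\|x^k-x^*\|<\tfrac34\|x^k-x^*\|\le\|d^k\|<\Delta_{k+1}.$$

It is the unique unconstrained minimizer of $q_{k+1}$, so it equals $d^{k+1}$, and the bound is again inactive. By induction, the algorithm coincides with (4.1) from iteration $l$ onward. The iterates converge to $x^*$, and (4.2) gives the rates. □

**Remark 5.1.** Like [15], we do not prove that the bound must become inactive. Inactivity is, however, necessary for the conclusion. If a nonterminating run converges Q-superlinearly to $x^*$, then all late steps are accepted, so the radii are eventually nondecreasing while $d^k\to0$.

**Remark 5.2.** In the proof of Lemma 5.1, finiteness cannot be replaced by compactness. On the real line, let $\psi(0)=\psi'(0)=0$ and $\psi'(x)=v(x)x$ for $x\ne0$, where $v(x)=2+\sin\log|x|$. The sets $\mathcal H(x)=\{v(x)\}$ for $x\neq0$ and $\mathcal H(0)=[1,3]$ satisfy the analogues of (3.2) and (3.3) at $0$. Yet

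$$\psi(x)-\tfrac12v(x)x^2=-\tfrac1{10}x^2\big(\sin\log|x|+2\cos\log|x|\big),$$

which is not $o(x^2)$. The expansion stated in [16, Lemma 2.4] for an arbitrary linear Newton approximation at a point therefore needs an additional hypothesis, and cannot be quoted in place of Lemma 5.1. The proof above shows that finiteness of the approximation at that point is enough.
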